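\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CMI}{\mathrm{CMI}_{\D}}
\newcommand{\cost}{\mathrm{C}_{\D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Conditional Mutual Information for VC Classes:\\
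A Lower Bound for Small Ensembles and an\\
Optimal Bound on Average over Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether conditional mutual information (CMI) can certify the optimal risk $O(d/n)$ for realizable learning of a class of VC dimension $d$. For proper learners it cannot, but they do not attain this risk to begin with. A majority vote of three members of the class does attain it. Two questions follow. (i)~Does the obstruction disappear for such votes? (ii)~For a fixed distribution, at how many sample sizes does it occur?

The answer to (i) is no. For every $d\ge4$ we give a class of VC dimension at most $d$ with the following property. If a learner outputs a Boolean combination of at most $\lfloor(2^d-1)/(d+1)\rfloor-1$ members of the class, possibly corrected on the training inputs, then its CMI plus its expected number of training errors is unbounded in $n$, under a single realizable distribution. For $d\ge 8$ these learners include ones with optimal risk and optimal evaluated CMI, so the failure belongs to CMI itself.

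For (ii), under a mild countability condition, every VC class has a consistent learner with $\sum_{n\le N}\mathrm{CMI}_n/n\le22d\sum_{n\le N}1/n$ for every realizable distribution and every $N$. Its CMI is thus $O(d)$ at $99\%$ of sample sizes on a logarithmic scale. A proper learner obeys the same bound, with $O(d)$ training errors on the same average. Whether an unrestricted learner can have CMI $O(d)$ at every sample size remains open.
\end{abstract}

\section{Introduction}

This paper concerns the reach of information-theoretic generalization bounds in realizable binary classification. Such bounds control the risk of a learner by the amount that its output reveals about its input. The mutual information between the two can be unbounded even for thresholds \cite{BMNSY18,LM20}. Steinke and Zakynthinou \cite{SZ20} therefore placed the $n$ training examples inside a supersample of size $2n$, and measured only the information about which examples were used. This is the \emph{conditional mutual information} (CMI) of the learner.

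They showed that every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$. They conjectured that CMI $O(d)$ is possible with $O(d)$ training errors \cite{SZopen}, which would recover the minimax risk $O(d/n)$. Haghifam, Dziugaite, Moran and Roy \cite{HDMR21} obtained such a bound for halfspaces, through stable compression. They also refuted the conjecture for learners that must output a member of the class.

\begin{theorem}[Haghifam et al.\ {\cite[Sec.~4.1]{HDMR21}}]\label{thm:hdmr}
There are no function $f$ and constant $c$ such that every class of VC dimension $d$ has a proper learner which, for all $n\ge d$, has CMI at most $f(d)$ and makes at most $cd$ expected errors on every realizable training sample.
\end{theorem}

Their proof uses a lower bound on the \emph{risk} of proper learners \cite{BHMZ20}, and they accordingly attribute the obstruction to properness rather than to CMI. The statistical obstruction is easy to remove: a majority vote of three empirical risk minimizers has expected risk $O(d/n)$ \cite{AHLZ24}. Hanneke and Wang \cite{HW26} recently used a vote of constant size to obtain an $O(d)$ bound on the \emph{evaluated} CMI, which counts only the information in the losses on the supersample. They leave the question for CMI open. Stable compression cannot answer it, because some classes need stable schemes of size $\Omega(d^2)$ \cite{HS26,BCIM26}. A well-designed vote is the natural remaining candidate.

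\subsection{Contributions}

\begin{enumerate}[leftmargin=1.5em]
\item We show that no small vote works (Theorem~\ref{thm:lower}). On an explicit class of VC dimension at most $d$, no learner that combines up to about $2^d/d$ members of the class keeps both its CMI and its expected number of training errors bounded as $n$ grows. The learner may choose the members and the combining rule in any randomized, data-dependent way, and may memorize training labels. Unlike Theorem~\ref{thm:hdmr}, this has no statistical explanation, since some of these learners have optimal risk.

\item We show that the conjectured bound holds on average over the sample size (Theorem~\ref{thm:upper}). For every VC class satisfying a countability condition, one proper learner has CMI $O(d)$ and $O(d)$ training errors, in logarithmic average over $n$, under every realizable distribution. Correcting its training errors gives a consistent learner with the same order of CMI. This order is optimal (Proposition~\ref{prop:tight}).
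\end{enumerate}

The obstruction in Theorem~\ref{thm:hdmr} therefore extends well beyond proper learning, yet each distribution exhibits it only at a small fraction of scales. We do not settle the conjecture for unrestricted learners at every sample size; see Section~\ref{sec:open}.

Our Ramsey argument descends from the lower bounds for thresholds of Alon, Livni, Malliaris and Moran \cite{ALMM19} and of Livni and Moran \cite{LM20}. The new step is a construction that makes a learner solve arbitrarily many independent threshold problems inside a class of fixed VC dimension. The upper bound combines the least-element rule of \cite{SZ20,HDMR21}, Gibbs weights on the labelings of a sample as in Catoni's transductive bounds \cite{Cat07}, the one-inclusion graph \cite{HLW94}, and a telescoping argument in the manner of Haussler, Kearns and Schapire \cite{HKS94}.

\section{Preliminaries}

Let $\HS\subseteq\{0,1\}^{\X}$ be a concept class and $\D$ a distribution on $\X\times\{0,1\}$. The risk of a classifier $f$ is $R_\D(f)=\D\{(x,y):f(x)\ne y\}$, and $\D$ is \emph{realizable} if some $h\in\HS$ has risk zero. We write $\err_s(f)$ for the number of errors of $f$ on a sample $s$. A learner $\A=(\A_n)$ maps samples of size $n$ to classifiers, measurably and possibly at random. It is \emph{proper} if its outputs lie in $\HS$, and \emph{consistent} if it makes no errors on realizable training samples. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $H_N=\sum_{n=1}^N1/n$.

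\subsection{CMI and the cost of a learner}

Let $Z=(Z_{b,c})_{b\in\{0,1\},c\in[n]}$ have i.i.d.\ entries with law $\D$, and let $U$ be uniform on $\{0,1\}^n$ and independent of $Z$. The training sample is $S_n=(Z_{U_c,c})_{c\in[n]}$, and the output is $W=\A_n(S_n)$. Define
\[
\CMI(\A_n)=I(W;U\mid Z),\qquad \cost(\A_n)=\CMI(\A_n)+\EE\,\err_{S_n}(W).
\]
We call $\cost(\A_n)$ the \emph{cost}. Steinke and Zakynthinou \cite{SZ20} proved the first inequality in
\begin{equation}\label{eq:sz}
\EE R_\D(W)\le\frac{2\,\EE\,\err_{S_n}(W)+3\,\CMI(\A_n)}{n}\le\frac{3\,\cost(\A_n)}{n}.
\end{equation}
Their bound is $O(1/n)$ exactly when the cost is bounded.

\subsection{Two bounds on information}

For lower bounds we use the Donsker--Varadhan inequality. If $\sigma$ is bounded and $U'$ is a copy of $U$ independent of $W$, then
\begin{equation}\label{eq:dv}
I(W;U)\ge\EE\,\sigma(W,U)-\log\EE\, e^{\sigma(W,U')}.
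\end{equation}
For upper bounds we use a randomized form of the argument that \cite{HDMR21} apply to stable compression. Below, $\TV$ is the total variation distance between output distributions.

\begin{lemma}\label{lem:tv}
Let $S_n^{(c)}$ be $S_n$ with its $c$th example replaced by an independent draw from $\D$. Then
\[
\CMI(\A_n)\le\log2\sum_{c=1}^n\EE\,\TV\big(\A_n(S_n),\A_n(S_n^{(c)})\big).
\]
\end{lemma}

\begin{proof}
The bits of $U$ are independent given $Z$, so
\[
I(W;U\mid Z)=\sum_cI(W;U_c\mid U_{<c},Z)\le\sum_cI(W;U_c\mid U_{-c},Z).
\]
Fix $(U_{-c},Z)$, and let $\tau$ be the total variation distance between the laws of $W$ given $U_c=0$ and given $U_c=1$. These laws can be written as $(1-\tau)Q+\tau Q_0$ and $(1-\tau)Q+\tau Q_1$. Thus $W$ can be simulated from a channel that erases $U_c$ with probability $1-\tau$, and it carries at most $\tau\log2$ nats about $U_c$.
\end{proof}

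\section{A Limitation of Small Ensembles}

\begin{definition}[Ensemble learner]
A learner is a \emph{$k$-ensemble learner} for $\HS$ if its output always agrees, outside the training inputs, with a classifier $x\mapsto\varphi(h_1(x),\dots,h_k(x))$, where $h_1,\dots,h_k\in\HS$ and $\varphi:\{0,1\}^k\to\{0,1\}$. The $h_i$ and $\varphi$ may depend on the sample and on internal randomness.
\end{definition}

The learner releases only the resulting classifier, not its representation.

Call $[a,b)\subseteq[0,1)$ a \emph{rational interval} if $a<b$ are rational. Let $\X_k$ be the countable set of all unions of at most $k+1$ rational intervals, and let
\[
\HS_k=\{h_t:t\in[0,1)\},\qquad h_t(x)=\ind{t\in x}.
\]

\begin{theorem}\label{thm:lower}
Let $k\ge1$. The class $\HS_k$ has VC dimension at most $d$ whenever $(k+1)(d+1)<2^d$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item For every $K$ there is $n_0=n_0(k,K)$ such that, for every $n\ge n_0$ and every $k$-ensemble learner $\A$ for $\HS_k$, some realizable $\D$ has $\cost(\A_n)\ge K$.
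\item For every $k$-ensemble learner $\A$ for $\HS_k$, some realizable $\D$ has $\limsup_{n\to\infty}\cost(\A_n)=\infty$.
\end{enumerate}
\end{theorem}

For a consistent learner, both conclusions concern the CMI alone.

\begin{remark}[Comparison with risk and evaluated CMI]
Hanneke and Wang \cite{HW26} show that if a base learner has expected risk at most $R(m)$ under every realizable distribution, then a randomized majority of five runs has evaluated CMI $O(nR(n/5))$ and $O(nR(n/5))$ expected training errors. Take the majority of three of \cite{AHLZ24} as the base learner. The result is a $15$-ensemble learner with evaluated CMI $O(d)$, expected training errors $O(d)$, and expected risk $O(d/n)$. On $\HS_{15}$, whose VC dimension is at most $8$, every $15$-ensemble learner has unbounded cost. The two information measures are therefore separated even after optimizing over this family of learners.
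\end{remark}

We will pose one threshold problem in each digit of $t$. For each digit, either the ensemble has a member whose digit falls within the range of the data, or its risk increases by about $1/n$. In the first case that digit identifies a training example. The VC dimension stays bounded because each input tests a digit under at most $k$ settings of the earlier digits.

\subsection{Two lemmas}

The first lemma says that an ensemble discloses its members. Merge repeated members and delete the coordinates on which $\varphi$ does not depend. Any ensemble then takes the form $\varphi((h_t)_{t\in T})$, where $|T|\le k$ and $\varphi$ depends on every coordinate. We call this form \emph{reduced}.

\begin{lemma}\label{lem:members}
Suppose that $f:\X_k\to\{0,1\}$ agrees with a reduced ensemble $\varphi((h_t)_{t\in T})$, $|T|\le k$, outside a finite set. Then $T$ is a measurable function of $f$ alone.
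\end{lemma}

We denote this set by $T(f)$. The proof is in Appendix~\ref{app:members}.

The second lemma gives a random ordered set in which no rule can locate a gap without seeing one of its endpoints. For $P=\{p_1<\dots<p_M\}$ and $I\subseteq[M]$, write $p_I=(p_i)_{i\in I}$. For $i\in[M-1]$, call the gap $[p_i,p_{i+1})$ \emph{unseen} if $i\notin I$ and $i+1\notin I$.

\begin{lemma}\label{lem:ramsey}
For all $k\ge1$, $M\ge2$ and $\varepsilon>0$ there are an integer $L$ and a distribution $\pi$ on $M$-element subsets of $[L-1]$ with the following property. For every $I\subseteq[M]$ and every randomized rule that maps $p_I$ to a subset of $\{0,\dots,L-1\}$ of size at most $k$, the output meets an unseen gap of $P\sim\pi$ with probability at most $\varepsilon$.
\end{lemma}

\begin{proof}
Consider a finite zero-sum game. The minimizer chooses $P$. The maximizer chooses a deterministic rule $\tau_I$ for every $I$. The payoff is
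\[
\sum_{(I,i):\ i,\,i+1\notin I}\big|\tau_I(p_I)\cap[p_i,p_{i+1})\big|.
\]
There are fewer than $M2^M$ terms. Put $\eta=\varepsilon/(M2^M)$ and $B=\lceil k/\eta\rceil$. By Ramsey's theorem we can choose $L$ so that every coloring of the $M$-subsets of $[L-1]$ with $M2^M$ colors has a monochromatic set of size $M+B$.

Fix a mixed strategy of the maximizer. Color $P$ by a pair $(I,i)$ whose term has expectation greater than $\eta$, or by $0$ if there is no such pair. Let $\Omega$ be monochromatic of size $M+B$, and suppose that its color is $(I,i)$. Take $p_1,\dots,p_{i-1}$ to be the smallest elements of $\Omega$, and $p_{i+2},\dots,p_M$ the largest. The remaining $B+2$ elements give $B+1$ consecutive pairs, and any of them can serve as $(p_i,p_{i+1})$.

These choices all have the same $p_I$, and their gaps $[p_i,p_{i+1})$ are disjoint. Hence $\EE|\tau_I(p_I)|>(B+1)\eta>k$, a contradiction. So $\Omega$ has color $0$, and some $P$ has expected payoff at most $\varepsilon$.

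By the minimax theorem, one distribution $\pi$ has expected payoff at most $\varepsilon$ against all rules. The payoff dominates the indicator of the event in the statement, and every randomized rule is a mixture of deterministic ones.
\end{proof}

\subsection{The hard distributions}

We build nested partitions of $[0,1)$ into rational intervals, called \emph{cells}. The only cell of depth $0$ is $[0,1)$. Given the cells of depth $j-1$, let $\F_j$ be the family of all nonempty sets of at most $k$ such cells, and put
\[
m_j=2|\F_j|,\qquad M_j=240\,m_j^2.
\]
Let $L_j$ and $\pi_j$ be given by Lemma~\ref{lem:ramsey} for $k$, $M_j$ and $\varepsilon=1/40$. Divide each cell of depth $j-1$ into $L_j$ equal cells of depth $j$. The \emph{$j$th digit} $t_j\in\{0,\dots,L_j-1\}$ of $t\in[0,1)$ is the position, from the left, of its depth-$j$ cell within the parent cell. All these objects depend only on $k$.

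For $A\in\F_j$, $s\in[L_j-1]$ and $y\in\{0,1\}$, define $x(j,A,s,y)\subseteq[0,1)$ by
\begin{equation}\label{eq:input}
h_t\big(x(j,A,s,y)\big)=
\begin{cases}
\ind{t_j\ge s}&\text{if $t$ lies in a cell of $A$},\\
y&\text{otherwise}.
\end{cases}
\end{equation}
This set is a union of at most $k$ rational intervals or the complement of such a union, so it belongs to $\X_k$. It also determines $(j,A,s)$. Indeed, $j$ is the least depth at which it is a union of cells, $A$ consists of the cells of depth $j-1$ that it splits, and $s$ is the position of the split.

Draw independent sets $P^j=\{p^j_1<\dots<p^j_{M_j}\}\sim\pi_j$ for $j\ge1$, and write $\mathbf P=(P^j)_{j\ge1}$. The example with \emph{level} $j$, \emph{tag} $A\in\F_j$ and \emph{index} $i\in[M_j]$ is
\[
\big(x(j,A,p^j_i,y),\,y\big),\qquad\text{where } y=\ind{i\le M_j/2}.
\]
For fixed $\mathbf P$, distinct triples $(j,A,i)$ have distinct inputs. Given weights $w_j\ge0$ with $\sum_jw_j\le1$, let $\D_{\mathbf P}$ choose level $j$ with probability $w_j$, and then a uniform tag and an independent uniform index. It puts the remaining mass on the example $(\emptyset,0)$.

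Every $\D_{\mathbf P}$ is realizable. Let $\theta$ have digits $\theta_j=p^j_{M_j/2}$. Such a point exists in $[0,1)$ because $\theta_j\le L_j-2$ for all $j$. In both cases of \eqref{eq:input}, $h_\theta$ returns the correct label.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proposition}\label{prop:block}
Let $J$ be a finite nonempty set of levels, and suppose that $w_j=m_j/n$ for all $j\in J$. The other weights are arbitrary. For every $k$-ensemble learner $\A$, with probability at least $1/2$ over $\mathbf P$, the distribution $\D=\D_{\mathbf P}$ satisfies $\cost(\A_n)\ge|J|/16$.
\end{proposition}

\begin{proof}
Generate $Z$ by drawing the levels, tags and indices of its entries independently of $\mathbf P$. Let $W=\A_n(S_n)$, and let $T_j=\{t_j:t\in T(W)\}$, a set of at most $k$ digits. Let $I_j$ be the set of indices of the training examples of level $j$. For $j\in J$ define two events.
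\begin{itemize}[leftmargin=1.5em]
\item $\mathsf{Out}_j$: the set $T_j$ does not meet $[p^j_1,p^j_{M_j})$.
\item $\mathsf{Bad}_j$: either $T_j$ meets a gap of $P^j$ that is unseen for $I_j$, or two entries of $Z$ have level $j$ and indices differing by at most one.
\end{itemize}
Let $a_j$ and $b_j$ be their respective probabilities given $\mathbf P$.

\emph{Step 1: bad events are rare.}
Condition on $U$, on all levels, tags and indices, and on $(P^{j'})_{j'\ne j}$. Then $I_j$ is fixed, $P^j$ still has law $\pi_j$, and the training sample depends on $P^j$ only through $p^j_{I_j}$. By Lemma~\ref{lem:ramsey}, $T_j$ meets an unseen gap with probability at most $1/40$.

The supersample has fewer than $2n^2$ pairs of entries. So the second alternative in $\mathsf{Bad}_j$ has probability at most $2n^2w_j^2\cdot3/M_j=1/40$. Thus $\EE b_j\le1/20$. By Markov's inequality, with probability at least $1/2$ over $\mathbf P$,
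\begin{equation}\label{eq:good}
\sum_{j\in J}b_j\le|J|/10.
\end{equation}
Fix such a $\mathbf P$ for the rest of the proof.

\emph{Step 2: missing the range costs risk.}
Suppose that $\mathsf{Out}_j$ occurs. Choose $A\in\F_j$ whose cells cover $T(W)$. On the example $(j,A,i)$, a member $t\in T(W)$ predicts $\ind{t_j\ge p^j_i}$. This does not depend on $i$, because $t_j<p^j_1$ or $t_j\ge p^j_{M_j}$. The ensemble is therefore constant on these $M_j$ examples, and it errs on half of them.

Each of these examples has mass $w_j/(|\F_j|M_j)=2/(nM_j)$. The output $W$ differs from the ensemble on at most $N_j$ of them, where $N_j$ is the number of training examples of level $j$. So level $j$ contributes at least $\ind{\mathsf{Out}_j}-2N_j/M_j$ to $nR_\D(W)$. Since $\EE N_j=m_j\ge2$ and the levels have disjoint supports,
\begin{equation}\label{eq:risk}
n\,\EE R_\D(W)\ge\sum_{j\in J}\Big(a_j-\frac1{240}\Big).
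\end{equation}

\emph{Step 3: hitting the range costs information.}
We describe an observer who knows $\mathbf P$ and sees $(Z,W)$. The observer can read the level and index of each entry, and by Lemma~\ref{lem:members} can compute each $T_j$. For every $j\in J$ at which $\mathsf{Out}_j$ fails, the observer finds the smallest $i$ such that $T_j$ meets $[p^j_i,p^j_{i+1})$. If exactly one entry of $Z$ has level $j$ and index in $\{i,i+1\}$, the observer \emph{names} that entry.

If neither $\mathsf{Out}_j$ nor $\mathsf{Bad}_j$ occurs, then this gap is not unseen. Some training entry therefore has level $j$ and index in $\{i,i+1\}$, and no other entry of $Z$ does. So at level $j$ the observer names a training entry with probability at least $1-a_j-b_j$, and names a non-training entry with probability at most $b_j$.

Let the score $\sigma$ add $\log(3/2)$ for each named training entry, and $\log(1/2)$ for each other named entry. Fix $(Z,W)$ and replace $U$ by an independent copy $U'$. Then $\EE e^\sigma$ factors over the columns of $Z$. No entry is named twice, because it has only one level. A column with one named entry contributes $\frac12(\frac32+\frac12)=1$, and a column with two contributes $\frac32\cdot\frac12<1$. Hence $\EE e^\sigma\le1$. Applying \eqref{eq:dv} conditionally on $Z$ gives
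\begin{equation}\label{eq:info}
\CMI(\A_n)\ge\sum_{j\in J}\Big((1-a_j-b_j)\log\tfrac32-b_j\log2\Big).
\end{equation}

\emph{Step 4: conclusion.}
Add \eqref{eq:risk} and \eqref{eq:info}. The coefficient of $a_j$ is positive, so by \eqref{eq:good},
\[
\CMI(\A_n)+n\,\EE R_\D(W)\ge|J|\Big(\log\frac32-\frac{\log3}{10}-\frac1{240}\Big)\ge\frac{|J|}4.
\]
By \eqref{eq:sz}, the left side is at most $4\,\cost(\A_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Any $d+1$ inputs have at most $2(k+1)(d+1)$ endpoints in total. So $\HS_k$ labels them in at most $2(k+1)(d+1)+1$ ways. This is less than $2^{d+1}$ when $(k+1)(d+1)<2^d$, which proves the bound on the VC dimension.

For (a), let $J=[\ell]$ with $\ell\ge16K$, and let $n_0=\sum_{j\in J}m_j$. For $n\ge n_0$, apply Proposition~\ref{prop:block} with $w_j=m_j/n$ on $J$ and $w_j=0$ elsewhere.

For (b), partition the levels into blocks $J_1,J_2,\dots$ with $|J_\ell|=\ell$. Choose increasing integers $n_\ell\ge2^\ell\sum_{j\in J_\ell}m_j$, and set $w_j=m_j/n_\ell$ for $j\in J_\ell$. The weights sum to at most one. By Proposition~\ref{prop:block}, for each $\ell$ the event that $\mathrm C_{\D_{\mathbf P}}(\A_{n_\ell})\ge\ell/16$ has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/2$. Any $\mathbf P$ for which they do gives the required distribution.
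\end{proof}

\section{Optimal CMI on Average over Sample Sizes}

We now show that no realizable distribution can force a large cost at most sample sizes. Call $\HS$ \emph{countably approximable} if some countable subclass $\HS_0$ realizes every labeling of a finite set that $\HS$ realizes. This holds for countable classes, for halfspaces, and for all classes on a countable domain, including $\HS_k$. The condition serves only to ensure measurability. The same proof applies to any well-ordering of $\HS$ that makes the learner below measurable.

Fix an enumeration of $\HS_0$. Given a sample $s$, take the first member of $\HS_0$ that realizes each possible labeling of the inputs of $s$. Let $\Rep(s)$ be the finite set of these \emph{representatives}. The proper learner $\G$ outputs $h\in\Rep(s)$ with probability
\[
G_s(h)=\frac{2^{-\err_s(h)}}{\Phi(s)},\qquad\Phi(s)=\sum_{h\in\Rep(s)}2^{-\err_s(h)}.
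\]
The consistent learner $\B$ runs $\G$ and then corrects the output on the misclassified training inputs. Neither learner uses any knowledge of $\D$.

\begin{theorem}\label{thm:upper}
Let $\HS$ be countably approximable with VC dimension $d\ge1$. For every realizable $\D$ and every $N\ge1$,
\[
\sum_{n=1}^N\frac{\cost(\G_n)}n\le17\,d\,H_N
\qquad\text{and}\qquad
\sum_{n=1}^N\frac{\CMI(\B_n)}n\le22\,d\,H_N.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The $n$th example changes $G_s$ in two ways. It creates new representatives, and it halves the weight of those that misclassify it. The one-inclusion graph shows that the first effect has expected size $O(d/n)$. The second has expected size proportional to the risk. Together they bound the CMI, by Lemma~\ref{lem:tv}.

The first effect increases $\log\Phi$ and the second decreases it. Realizability keeps $\log\Phi$ nonnegative, so the total decrease is at most the total increase, which is $O(dH_N)$. The full proof is in Appendix~\ref{app:upper}.
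\end{proof}

\begin{corollary}\label{cor:density}
In the setting of Theorem~\ref{thm:upper}, fix a realizable $\D$ and $\delta\in(0,1)$. Let $E=\{n:\CMI(\B_n)>22d/\delta\}$. Then $\sum_{n\in E,\,n\le N}1/n\le\delta H_N$ for every $N$. The same holds with $\cost(\G_n)$ in place of $\CMI(\B_n)$.
\end{corollary}

This is Markov's inequality. Outside $E$, inequality \eqref{eq:sz} certifies expected risk $O(d/(\delta n))$.

\begin{remark}[Comparison of Theorems~\ref{thm:lower} and~\ref{thm:upper}]
Both $\G$ and $\B$ are $1$-ensemble learners, so Theorem~\ref{thm:lower}(b) applies to them. On $\HS_k$ there is thus one distribution under which the CMI of $\B$ is unbounded in $n$ although its logarithmic average is $O(d)$. For every $k$-ensemble learner on $\HS_k$, the averaging is necessary.
\end{remark}

The order $dH_N$ cannot be improved, even by unrestricted learners. The proof is a standard Bayesian calculation, given in Appendix~\ref{app:tight}.

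\begin{proposition}\label{prop:tight}
For every $d\ge1$ there is a countably approximable class of VC dimension $d$ such that, for every learner $\A$ and every $N$, some realizable $\D$ satisfies
\[
\sum_{n=1}^N\frac{\cost(\A_n)}n\ge\frac d6\sum_{n=1}^N\frac1{n+2d}.
\]
\end{proposition}

\section{Remaining Questions}\label{sec:open}

We have not decided whether every VC class has an unrestricted learner of cost $O(d)$ at every sample size. Theorem~\ref{thm:lower} shows that such a learner cannot in general be a Boolean combination of fewer than about $2^d/d$ members of the class. The theorem does not apply to the one-inclusion graph algorithm, or to votes whose size grows with $n$ \cite{Han16}. Our distributions cannot give an unrestricted lower bound: at every level after the first, a majority of $2k+1$ fixed concepts with distinct first digits is always correct. A refutation would need new hard distributions.

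The divergence in Theorem~\ref{thm:lower} is extremely slow, because each level applies Ramsey's theorem to the outcome of the previous one. We do not know the true rate.

Finally, $\G$ is proper and $\B$ is consistent, but neither is both. We do not know whether an empirical risk minimizer can satisfy Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}

\bibitem{AHLZ24} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen and N.~Zhivotovskiy. Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024.

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.

\bibitem{BMNSY18} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer and A.~Yehudayoff. Learners that use little information. \emph{ALT}, 2018.

\bibitem{BCIM26} F.~Benevides, A.~da Cunha, A.~Ibiapina and R.~F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

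\bibitem{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem{Cat07} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem{HDMR21} M.~Haghifam, G.~K. Dziugaite, S.~Moran and D.~M. Roy. Towards a unified information-theoretic framework for generalization. \emph{NeurIPS}, 2021. arXiv:2111.05275.

\bibitem{Han16} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research} 17, 2016.

\bibitem{HS26} S.~Hanneke and A.~Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

\bibitem{HW26} S.~Hanneke and J.~Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

\bibitem{HKS94} D.~Haussler, M.~Kearns and R.~E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning} 14, 1994.

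\bibitem{HLW94} D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115, 1994.

\bibitem{LM20} R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. \emph{NeurIPS}, 2020.

\bibitem{SZ20} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.

\bibitem{SZopen} T.~Steinke and L.~Zakynthinou. Open problem: information complexity of VC learning. \emph{COLT}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:members}}\label{app:members}

Fix a rational interval $V$. Call a pair of inputs $\{x,x'\}$ a \emph{witness} for $V$ if $x\triangle x'\subseteq V$ and $f(x)\ne f(x')$. We claim that $V$ meets $T$ if and only if it has infinitely many witnesses, no two of which share an input.

Suppose that $V$ misses $T$. The ensemble takes equal values on any two inputs that differ only inside $V$. So every witness contains one of the finitely many inputs where $f$ differs from the ensemble, and no such infinite family exists.

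Now suppose that $t\in T\cap V$. Since the ensemble is reduced, there are $b,b'\in\{0,1\}^T$ that differ only at $t$ and satisfy $\varphi(b)\ne\varphi(b')$. Choose disjoint rational intervals $V_u\ni u$ for $u\in T$, of total length less than one, with $V_t\subseteq V$. For any rational interval $Y$ disjoint from all of them, put
\[
x=Y\cup\bigcup_{u:\,b_u=1}V_u,\qquad x'=Y\cup\bigcup_{u:\,b'_u=1}V_u.
\]
Both sets lie in $\X_k$, and they differ only in $V_t$. The ensemble labels them $\varphi(b)$ and $\varphi(b')$. There are infinitely many choices of $Y$, and different choices give pairs that share no input. All but finitely many of these pairs avoid the inputs where $f$ differs from the ensemble, so they are witnesses. This proves the claim.

The finite set $T$ is determined by the rational intervals that meet it. The criterion in the claim says that every finite set of inputs is avoided by some witness. As $\X_k$ is countable, this is a Borel condition on $f$. \qed

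\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following result of Haussler, Littlestone and Warmuth \cite{HLW94}. Let $Q\subseteq\{0,1\}^n$ have VC dimension at most $d$, and join two elements of $Q$ when they differ in exactly one coordinate. The resulting \emph{one-inclusion graph} has an orientation in which every out-degree is at most $d$.

\paragraph{Adding one example.}
Let $s$ be a sample, $z$ an example, and $sz$ their concatenation. Group the members of $\HS_0$ by their labels on the inputs of $s$. The input of $z$ splits each group into at most two parts, and the old representative is still first in its part. Hence $\Rep(s)\subseteq\Rep(sz)$. Each new representative has a \emph{partner} in $\Rep(s)$ that agrees with it on the inputs of $s$ and disagrees on the input of $z$. Distinct new representatives have distinct partners. Define
\[
p=G_s\{h:h\text{ errs on }z\},\qquad q=G_{sz}\big(\Rep(sz)\setminus\Rep(s)\big).
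\]
Under $G_{sz}$, a new representative has at most twice the mass of its partner. So $q\le2(1-q)$, that is, $q\le2/3$. Summing the weights of the old representatives gives
\begin{equation}\label{eq:phi}
(1-q)\,\Phi(sz)=(1-p/2)\,\Phi(s).
\end{equation}
For $h\in\Rep(s)$ it follows that
\begin{equation}\label{eq:ratio}
G_{sz}(h)=G_s(h)\,2^{-\err_z(h)}\,\frac{1-q}{1-p/2}.
\end{equation}
Both $G_s(h)$ and $G_{sz}(h)$ are therefore at least $(1-q)2^{-\err_z(h)}G_s(h)$. Summing over $\Rep(s)$ gives
\begin{equation}\label{eq:step}
\TV(G_s,G_{sz})\le1-(1-q)(1-p/2)\le q+p/2.
\end{equation}
If $h\in\Rep(s)$ errs on $z$, then \eqref{eq:ratio} gives $G_{sz}(h)\le G_s(h)$. Hence
\begin{equation}\label{eq:train}
G_{sz}\{h:h\text{ errs on }z\}\le p+q.
\end{equation}

Now let $z_1,z_2,\dots$ be i.i.d.\ with law $\D$, and let $S_n=(z_1,\dots,z_n)$. Write $p_n,q_n$ for the values of $p,q$ at $(s,z)=(S_{n-1},z_n)$. Let $r_n$ be the expected risk of $\G_n$, where $\G_0$ outputs the first member of $\HS_0$. Then $\EE p_n=r_{n-1}$.

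\paragraph{The mass of the new representatives.}
Fix a sample $s$ of size $n$, and let $s^{-i}$ omit its $i$th example. Identify $\Rep(s)$ with the set of labelings it induces, and orient its one-inclusion graph with out-degrees at most $d$. Each $h\in\Rep(s)\setminus\Rep(s^{-i})$ forms an edge in direction $i$ with its partner, and different pairs $(i,h)$ give different edges.

The masses of the two ends of an edge differ by a factor of two. So $G_s(h)$ is at most twice the mass of the tail of its edge. Each vertex is the tail of at most $d$ edges, and thus
\[
\sum_{i=1}^nG_s\big(\Rep(s)\setminus\Rep(s^{-i})\big)\le2d.
\]
Neither $\Rep(s)$ nor $G_s$ depends on the order of $s$. By exchangeability,
\begin{equation}\label{eq:q}
\EE q_n\le2d/n.
\end{equation}

\paragraph{The cumulative risk.}
By convexity, $-\log(1-q)\le\frac{3\log3}2\,q\le\frac53q$ for $q\in[0,2/3]$. So \eqref{eq:phi} gives
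\[
\log\Phi(S_n)-\log\Phi(S_{n-1})\le\tfrac53q_n-\tfrac12p_n.
\]
We have $\Phi(S_0)=1$. Also $\Phi(S_N)\ge1$ almost surely, because some representative is consistent with $S_N$. Sum over $n\le N$, take expectations, and use \eqref{eq:q}:
\begin{equation}\label{eq:cum}
\sum_{n=1}^Nr_{n-1}\le\tfrac{20}3\,dH_N\le7dH_N.
\end{equation}

\paragraph{The proper learner.}
Compare each of the two samples in Lemma~\ref{lem:tv} with their common subsample of size $n-1$. By the triangle inequality, \eqref{eq:step} and \eqref{eq:q},
\[
\CMI(\G_n)\le2n\log2\cdot\EE[q_n+p_n/2]\le(4d+nr_{n-1})\log2.
\]
Let $e_n$ be the expected number of training errors of $\G_n$. By symmetry, \eqref{eq:train} and \eqref{eq:q}, we have $e_n\le2d+nr_{n-1}$. Now \eqref{eq:cum} gives
\begin{equation}\label{eq:sums}
\sum_{n=1}^N\frac{\CMI(\G_n)}n\le(11\log2)\,dH_N,\qquad\sum_{n=1}^N\frac{e_n}n\le9\,dH_N.
\end{equation}
Since $11\log2+9<17$, the first claim follows.

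\paragraph{The consistent learner.}
Let $W$ be the output of $\G_n$ and $W'$ its corrected version. Let $C$ be the set of columns of $Z$ that contain an example misclassified by $W$. The set $C$ is determined by $(W,Z)$, and $W'$ is determined by $W$, $Z$ and $(U_c)_{c\in C}$. Hence
\[
\CMI(\B_n)\le I(W;U\mid Z)+I(W';U\mid W,Z)\le\CMI(\G_n)+\EE|C|\log2.
\]
The $n$ unselected entries of $Z$ are i.i.d.\ with law $\D$ and independent of $W$, so $\EE|C|\le e_n+nr_n$. By \eqref{eq:cum}, $\sum_{n=1}^Nr_n\le7dH_{N+1}\le10.5\,dH_N$. Combining this with \eqref{eq:sums},
\[
\sum_{n=1}^N\frac{\CMI(\B_n)}n\le(11+9+10.5)(\log2)\,dH_N\le22\,dH_N.
\]
This proves the second claim. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Let $\X=[d]\times(0,1)$, and let $\HS$ consist of the concepts $h_\theta(a,u)=\ind{u\ge\theta_a}$ for $\theta\in(0,1)^d$. This class has VC dimension $d$, and rational parameters realize all its finite labelings. Let the inputs be uniform on $\X$, and draw the target $\theta$ uniformly.

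Suppose that $m$ training inputs have first coordinate $a$. Given the sample, $\theta_a$ is uniform on the interval between its two neighbors among these inputs and the endpoints $0$ and $1$. If this interval has length $\lambda$, then every classifier has posterior expected error at least $\lambda/4$ on the $a$th copy of $(0,1)$.

The length $\lambda$ is the sum of the two spacings next to $\theta_a$ among $m+1$ independent uniform points. So $\EE[\lambda\mid m]=2/(m+2)$. Since $\EE m=n/d$, Jensen's inequality gives
\[
\EE_\theta\,\EE R_\D(\A_n(S_n))\ge\frac1{2(n/d+2)}=\frac d{2(n+2d)}.
\]
Sum over $n\le N$, choose a $\theta$ for which the sum is at least its average, and apply \eqref{eq:sz}. \qed

\end{document}
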